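# Beyond top-k: The exact value of k memorized residuals in noiseless smooth regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual memorization (ResMem) corrects a small model with a convex combination of its stored training residuals. We determine how much such a correction can achieve in noiseless regression of $C^s$ functions, $s\ge2$, from $n$ uniform samples on the $d$-dimensional torus. Suppose that the model and the retriever share $p\le c_0n/\log n$ learned bits, that the weights depend on the labels only through those bits, and that each prediction uses at most $k$ residuals. Up to constants depending on $d$ and $s$, the minimax squared risk is

$$
p^{-2s/d}\left(\frac pn\right)^{\frac4d\left(1-\binom dk/\binom{2d}k\right)}.
$$

The lower bound allows arbitrary joint training. The upper bound uses sequential training and retrieves examples one at a time, at increasing distance scales when $k\le d$. By contrast, top-$k$ retrieval with fixed $k$ stays at the one-neighbor rate under every learned similarity. For $d\ge3$, just $\lceil\log_2(d+2)\rceil$ well-chosen examples give a better exponent than ResMem's softmax weights with any number of neighbors.

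## 1 Introduction

A model that is too small to fit its training set can be improved by storing its mistakes. This is the idea of the ResMem algorithm of Yang et al. [1]. At test time, ResMem finds the $k$ training examples closest to the query in a learned embedding, and adds a softmax average of their residuals to the model's prediction.

Yang et al. prove an upper bound for a norm-constrained linear model with one neighbor. They leave the effect of $k$ outside their theory, and propose joint training of the model and the memory as future work. We ask: *how far can residual memorization be improved if the model, the retrieved examples and their weights are all chosen optimally?*

We answer this for smooth noiseless targets and uniform covariates on a torus, with capacity measured in bits (cf. Section 3.1). This is a different model from the one in [1]. There, the fitted function converges to a known multiple of the target, so rescaling removes the capacity constraint. A bit budget limits the model and the learned retriever together.

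In this setting, our contributions are:

1. We find the minimax risk as a function of the capacity $p$, the sample size $n$ and the number $k$ of retrieved residuals. For $p\le c_0n/\log n$ the bounds match without logarithmic factors (Theorem 1). The exponent improves with every added example until $k=d+1$, and then stops.
2. We give an explicit retrieval rule that attains this risk (Section 4).
3. We quantify the loss from similarity search. Top-$k$ retrieval needs $k$ of order $\log(n/p)$ to match $d+1$ well-chosen examples (Theorem 2). For $d\ge3$, softmax weights never match their exponent (Theorem 3).

### 1.1 Applicable scenarios

- **Small model.** The learned parameters occupy far fewer bits than there are training examples.
- **Large sample size.** The dimension is fixed, and the results compare powers of $n/p$. We make no claim about constants in high dimension.
- **Few lookups.** A prediction may read only a few stored residuals. The retriever may inspect all stored covariates.

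## 2 Related work

Section 2.1 covers models with a memory, and Section 2.2 covers convex interpolation.

### 2.1 Models with a memory: prior work

**Scaling with model and datastore size.** ResMem stores residuals, whereas kNN-LM [2] stores labels. Singh et al. [3] fit empirical laws for the interaction between model size and datastore size. Theorem 1 proves a law of this kind in a stylized setting.

**Correcting a fixed predictor.** Li and Zhang [4] and Zhou [5] give minimax rates for correcting a black-box predictor from noisy labels. Our lower bounds have a different source: the labels are exact, and the error comes from limited capacity and restricted access to the memory.

### 2.2 Relation to existing algorithms

**Nearest neighbor and simplicial interpolation.** Without a base model, the two endpoints of our formula are familiar. One neighbor is accurate to first order, and interpolation on an enclosing simplex is accurate to second order. See Belkin et al. [6] for simplicial interpolation as a learning rule, and Opocher [7] for a minimax property of Delaunay weights. The saturation of positive linear operators at second order goes back to Korovkin [8]; Sidorov [9] gives finite-rank versions. To our knowledge, the exponents for $2\le k\le d$ are new even without a base model.

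**Sparse convex representations.** Mueller et al. [10] study an objective close to our cost (2), and show that its minimizers are $(d+1)$-sparse for points in general position. We find the order of the cost when fewer points are allowed. Approximate Carathéodory theorems [11] bound the worst-case error of sparse combinations, without a locality penalty. Choosing neighbors successively so that they balance around the query is the idea of Chaudhuri's nearest centroid neighborhoods [12]. Our rule does this with very unequal weights and distances.

## 3 Theoretical results

### 3.1 Assumptions and setting

Fix integers $d\ge1$ and $s\ge2$. The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$ and $s$. Throughout, $n\ge d+1$ and $1\le p,k\le n$, and all maps are measurable.

**Assumption 1 (Data).** The covariates $X=(x_1,\dots,x_n)$ and the query $x$ are independent and uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The labels are $y_i=f(x_i)$. The target $f$ lies in the class $\mathcal F$ of $C^s$ functions whose partial derivatives of orders $0,\dots,s$ are bounded by $1$ in absolute value.

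**Assumption 2 (Schemes with $p$ bits).** A *scheme* is fixed before the data are drawn. It consists of a set $\Theta$ with $|\Theta|\le2^p$, base models $g_\theta:\mathbb T^d\to\mathbb R$, probability vectors $w(\theta,X,x)\in\mathbb R^n$, and a training rule that selects $\theta$ from the labeled data. It predicts

$$
\hat f(x)=g_\theta(x)+\sum_{i=1}^nw_i(\theta,X,x)\,\bigl(y_i-g_\theta(x_i)\bigr).
$$

Its risk is $\sup_{f\in\mathcal F}\mathbb E(\hat f(x)-f(x))^2$.

We consider the infimum of the risk over three families of schemes.

- $\mathcal R_k$: the vector $w$ has at most $k$ nonzero entries.
- $\mathcal R_k^{\rm top}$: the vector $w$ is supported on the $k$ examples with the highest scores $S_\theta(x,x_i)$. The real-valued score function $S_\theta$ is arbitrary.
- $\mathcal R^{\rm soft}$: the weights are proportional to $\exp S_\theta(x,x_i)$ on the $k_\theta$ highest-scoring examples, and zero elsewhere. Here $k_\theta\le n$ is arbitrary.

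Ties are broken by independent uniform marks attached to the examples, which we regard as part of $X$. The regression form of the rule in [1] belongs to the third family. Its score is $-\|\phi_\theta(x)-\phi_\theta(x_i)\|/\sigma_\theta$, where $\phi_\theta$ is the learned embedding.

### 3.2 A decomposition of the prediction error

Represent $x_i-x$ in $[-\frac12,\frac12)^d$, and put

$$
u_i=n^{1/d}(x_i-x),\qquad \varepsilon=(p/n)^{1/d}.
$$

For every fixed query, the *displacements* $u_i$ are independent and uniform on a centered cube of volume $n$. If $r=f-g_\theta$, Taylor's theorem gives

$$
|\hat f(x)-f(x)|\le\|\nabla r\|_\infty\, n^{-1/d}\Bigl|\sum_iw_iu_i\Bigr|+\|\nabla^2r\|_\infty\, n^{-2/d}\sum_iw_i|u_i|^2.\tag{1}
$$

A suitable $p$-bit model has $\|\nabla^jr\|_\infty\lesssim p^{(j-s)/d}$ for $j=1,2$ (Appendix B.1). The error is then $\lesssim p^{-s/d}D(w)$, where

$$
D(w)=\underbrace{\varepsilon\Bigl|\sum_iw_iu_i\Bigr|}_{\text{imbalance}}+\underbrace{\varepsilon^2\sum_iw_i|u_i|^2}_{\text{spread}}.\tag{2}
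$$

We use this definition for all nonnegative vectors $w$. On these, $D$ is homogeneous and subadditive.

### 3.3 Main theoretical results

Let $c_0=d/(d+2s)$, and define

$$
\gamma_k=\binom dk\Big/\binom{2d}k\quad(0\le k\le d),\qquad\gamma_k=0\quad(k>d).
$$

For $1\le j\le d+1$,

$$
\gamma_j=\frac{d-j+1}{2d-j+1}\,\gamma_{j-1}\le\frac{\gamma_{j-1}}2.\tag{3}
$$

**Theorem 1 (Risk with $k$ residuals).** *Under Assumptions 1 and 2, if $p\le c_0n/\log n$, then*

$$
\mathcal R_k\asymp p^{-2s/d}\,(p/n)^{4(1-\gamma_k)/d}.
$$

The proof is in Appendix B. The two factors have separate meanings:

- $p^{-2s/d}$ is the classical metric entropy rate of a $p$-bit model alone.
- $(p/n)^{4(1-\gamma_k)/d}$ is the gain from memory. By (3), each added example at least halves the gap between its exponent and $4/d$.

The next two results are proved in Appendix C.

**Theorem 2 (Top-$k$ retrieval).** *Under the assumptions of Theorem 1,*

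$$
(p/n)^{4/d}+e^{-Ck}(p/n)^{2/d}\ \lesssim\ p^{2s/d}\,\mathcal R_k^{\rm top}\ \lesssim\ (p/n)^{4/d}+e^{-ck}(p/n)^{2/d}.
$$

**Theorem 3 (Softmax weights).** *Under the assumptions of Theorem 1, if $d\ge3$, then*

$$
\mathcal R^{\rm soft}\asymp p^{-2s/d}\,(p/n)^{4/(d+2)}.
$$

All three lower bounds hold for every $p\le n$, even if the training rule knows $f$. For $d=3$, the exponents of the gain are as follows.

| Retrieval | Exponent of $p/n$ |
|---|---|
| Top-$k$, any fixed $k$, any convex weights | $2/3$ |
| Softmax, best score and best $k$ | $4/5$ |
| Best 2 examples | $16/15$ |
| Best 3 examples | $19/15$ |
| Best 4 or more examples | $4/3$ |

For any $d\ge3$, taking $k=\lceil\log_2(d+2)\rceil$ gives $\gamma_k\le1/(d+2)$. Hence $4(1-\gamma_k)/d>4/(d+2)$, and this many examples beat every softmax scheme.

## 4 An optimal retrieval rule

### 4.1 Details of the algorithm

It suffices to treat $k\le d+1$. Set $R_j=\varepsilon^{-\gamma_k/\gamma_{j-1}}$ for $1\le j\le k$. Set $R_{k+1}=1/\varepsilon$ if $k\le d$, and $R_{k+1}=1$ if $k=d+1$. Finally, let $\tau_j=R_j^2/R_{j+1}$. By (3), for $j\le k$,

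$$
\tau_j\le R_j\le\varepsilon^{-1/2},\qquad R_j^{\,j-1}\tau_j^{\,d-j+1}=1.\tag{4}
$$

1. **Split the memory.** Divide the indices into $k$ fixed blocks, each of size at least $\lfloor n/k\rfloor$.

2. **Retrieve one example from each block.** Suppose $v_1,\dots,v_{j-1}$ have been chosen. Let $e_1,\dots,e_{j-1}$ be their Gram–Schmidt basis and $V_{j-1}$ their span, with $V_0=\{0\}$. Define
$$
A_j(\lambda)=\bigl\{u:\ -2\lambda R_j\le\langle u,e_i\rangle\le-R_j\ \text{ for all } i<j,\quad\operatorname{dist}(u,V_{j-1})\le\lambda\tau_j\bigr\}.
$$
Put $\lambda_*=n^{1/(2d)}/(6\sqrt d)$. Let $\Lambda_j$ be the least $\lambda\in[1,\lambda_*]$ for which $A_j(\lambda)$ contains a displacement from block $j$. Let $v_j$ be such a displacement, and put $t_j=\operatorname{dist}(v_j,V_{j-1})$. If no such $\lambda$ exists, the search *fails*, and all weight goes to the nearest neighbor.

3. **Balance the weights.** Start with $w_k=1$. For $i=k-1,\dots,1$, put
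$$
w_i=t_i^{-1}\sum_{j>i}w_j\,|\langle v_j,e_i\rangle|.\tag{5}
$$
Then normalize the weights to sum to one. Almost surely $t_i>0$ for $i\le d$, so this is well defined.

**Remark (Memorization and cost).** If the query equals a training point, we give that point weight one. This fits every training label and does not change the risk. The rule scans each block once, so a query takes $O(n)$ arithmetic operations for fixed $d$.

### 4.2 Where does the exponent come from?

Here is the intuition for $k\le d$. A distant point with a small weight can cancel the current imbalance while adding little spread. Among points at distance about $R_j$, one can find a point within $\tau_j=R_j^{-(j-1)/(d-j+1)}$ of the previous span. Its offset from that span creates the next, smaller imbalance.

Equal contributions to the spread require $R_{j+1}=R_j^2/\tau_j=R_j^{(2d-j+1)/(d-j+1)}$. Multiplying these exponents produces the binomial ratio. Lemma A.2 proves that no other arrangement of scales does better.

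## 5 Discussion and future work

**Joint training.** Our upper bounds train the base model first, by minimizing its largest training error, and use a retriever with no learned parameters. Our lower bounds allow any training rule. In this setting, the joint training proposed in [1] therefore improves the minimax risk by at most a constant factor. It may help more on targets with hidden low-dimensional structure.

**Signed weights.** The lower bounds rely on nonnegative weights and on the memory storing actual residuals. Local polynomial corrections lie outside this class. We do not know the optimal exponent for $k$ signed weights.

**Noise and boundaries.** With noisy labels, an average of boundedly many residuals retains a constant variance. Near a boundary, the query may lie outside the convex hull of the sample. Neither case is covered here.

## A Some results on uniform random points

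In this section the query is fixed, so the $u_i$ are independent with density $1/n$ on a centered cube. We bound the best $k$-point cost from above and from below.

**Lemma A.1 (Cost of the rule).** *For $k\le d+1$, the rule of Section 4.1 satisfies $\mathbb E D(w)^2\lesssim\varepsilon^{4-4\gamma_k}$. The search fails with probability $\lesssim e^{-c\sqrt n}$. For $\lambda\ge1$, the probability that it succeeds with $\max_j\Lambda_j>\lambda$ is $\lesssim e^{-c\lambda^d}$.*

*Proof.* Points of $A_j(\lambda)$ have norm at most $3\sqrt d\,\lambda R_j$. By (4) and $\varepsilon^{-1}\le n^{1/d}$, this region lies in the closed cube when $1\le\lambda\le\lambda_*$. Its volume is

$$
\gtrsim(\lambda R_j)^{j-1}(\lambda\tau_j)^{d-j+1}=\lambda^d.
$$

Block $j$ has at least $n/(2k)$ points and is independent of the earlier blocks. Given those blocks, it therefore misses $A_j(\lambda)$ with probability at most $e^{-c\lambda^d}$. This proves both probability bounds. (If $\lambda_*<1$, then $n$ is bounded and they are trivial.)

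Set $\Lambda_j=1$ if step $j$ fails or is not reached, and let $\Lambda=\prod_j\Lambda_j$. Successive conditioning gives $\mathbb E\Lambda^6\lesssim1$.

Suppose the search succeeds. Since $\langle v_j,e_i\rangle<0$ for $j>i$, equation (5) cancels the coordinates of $\sum_jw_jv_j$ along $e_1,\dots,e_{k-1}$. Hence $|\sum_jw_jv_j|=w_kt_k$. For $j<k$, equation (5) also gives

$$
w_{j+1}R_{j+1}\le w_jt_j\le\Lambda_jw_jR_j^2/R_{j+1}.
$$

As $w_1\le1$, induction yields $w_jR_j^2\le\Lambda_1\cdots\Lambda_{j-1}R_1^2$. Therefore

$$
\sum_jw_j|v_j|^2\lesssim\Lambda^3R_1^2,\qquad w_kt_k\le\Lambda R_1^2\,\varepsilon.
$$

The second bound uses $R_{k+1}=1/\varepsilon$ if $k\le d$, and $t_k=0$ if $k=d+1$. Since $R_1^2=\varepsilon^{-2\gamma_k}$, we get $D(w)\lesssim\Lambda^3\varepsilon^{2-2\gamma_k}$.

If the search fails, then $D(w)\lesssim n^{2/d}$. This contributes $\lesssim n^{4/d}e^{-c\sqrt n}\lesssim n^{-4/d}\le\varepsilon^4$ to $\mathbb ED(w)^2$. ∎

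**Lemma A.2 (No $k$ points do better).** *There is $c\in(0,1)$ such that, for each $k$, with probability at least $3/4$ every probability vector $w$ with at most $k$ nonzero entries satisfies $D(w)\ge c\,\varepsilon^{2-2\gamma_k}$.*

*Proof.* For $k>d$, use $D(w)\ge\varepsilon^2\min_i|u_i|^2$ and $\mathbb P(\min_i|u_i|\le a)\lesssim a^d$.

Now let $k\le d$. Put $W=\eta\,\varepsilon^{-2\gamma_k}$, where $0<\eta<1/(4d^2)$. Suppose that some admissible $w$ has $D(w)\le\varepsilon^2W$. Then

$$
\sum_iw_i|u_i|^2\le W,\qquad\Bigl|\sum_iw_iu_i\Bigr|\le\varepsilon W.
$$

We show that the probability of this event tends to zero with $\eta$, uniformly in $n$ and $\varepsilon\le1$. Logarithms in this proof are in base two.

**Step 1: Extract the scales.** Let $v_1$ be a point of largest weight, so $w_1\ge1/k$. Among the other points, keep those whose weight times norm exceeds $\varepsilon W$. List them as $v_2,\dots,v_l$ in nonincreasing order of $M_j=w_j|v_j|$. Here $1\le l\le k$. Put $M_{l+1}=\varepsilon W$. The triangle inequality gives

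$$
\Bigl|\sum_{i\le j}w_iv_i\Bigr|\le\varepsilon W+(k-j)M_{j+1}\le kM_{j+1}\qquad(1\le j\le l).\tag{6}
$$

Define the integers $a_1=\lceil\log|v_1|\rceil$ and $a_j=\lceil\log(W/M_j)\rceil$ for $2\le j\le l+1$. The last of these, $a_{l+1}=\lceil\log(1/\varepsilon)\rceil$, is deterministic.

For $2\le j\le l$ we have $M_j|v_j|\le W$. By (6), the distance from $v_j$ to the span of its predecessors is at most $kM_{j+1}|v_j|/M_j$. Consequently,

$$
\begin{aligned}
|v_j|&\le2^{a_j}&&(1\le j\le l),\\
\operatorname{dist}\bigl(v_j,\operatorname{span}(v_1,\dots,v_{j-1})\bigr)&\le2k\,2^{2a_j-a_{j+1}}&&(2\le j\le l).
\end{aligned}\tag{7}
$$

The case $j=1$ of (6) gives $|v_1|\le k^2M_2$, so

$$
a_1+a_2\le\log(4k^2W).\tag{8}
$$

**Step 2: Count configurations at fixed scales.** Fix $l$ and integers $a=(a_1,\dots,a_l)$ satisfying (8). Given its predecessors, (7) confines $v_i$, for $i\ge2$, to a set of volume $\lesssim2^{(i-1)a_i+(d-i+1)(2a_i-a_{i+1})}$. The expected number of ordered $j$-tuples of distinct points that satisfy (7) up to index $j$ is thus $\lesssim2^{E_j}$, where

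$$
E_j=da_1+\sum_{i=2}^j\bigl[(2d-i+1)a_i-(d-i+1)a_{i+1}\bigr].
$$

A full configuration contains each of its initial segments. It therefore exists with probability $\lesssim2^{\min_jE_j}$.

**Step 3: One initial segment is unlikely.** By (3), we may define

$$
b_i=\frac{\gamma_{i-1}}{2d-i+1}=\frac{\gamma_i}{d-i+1}\qquad(1\le i\le l).
$$

Let $\alpha_j=b_j-b_{j+1}$ for $j<l$, and $\alpha_l=b_l$. These numbers sum to $b_1=1/(2d)$. They are positive, because $j<l$ forces $d\ge2$, and then

$$
\alpha_j=\gamma_j\Bigl(\frac1{d-j+1}-\frac1{2d-j}\Bigr)>0.
$$

With $E_0=0$, summation by parts gives

$$
\sum_{j=1}^l\alpha_jE_j=\sum_{i=1}^lb_i(E_i-E_{i-1})=\frac{a_1}2+\sum_{i=2}^l(\gamma_{i-1}a_i-\gamma_ia_{i+1})=\frac{a_1+a_2}2-\gamma_la_{l+1}.
$$

By (8) and $\gamma_l\ge\gamma_k$, the right side is at most $-L$, where $L=\frac12\log\frac1{4d^2\eta}>0$.

**Step 4: Sum over the scales.** Let $q=-\min_jE_j$. Step 3 implies $q\ge L$ and $-q\le E_j\le q/\alpha_j$ for every $j$. So there are $\lesssim q^d$ possible integer vectors $(E_1,\dots,E_l)$ for a given $q$.

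Each such vector determines $a$. Indeed, $E_1$ determines $a_1$, and the differences $E_i-E_{i-1}$ determine $a_l,\dots,a_2$ in turn, starting from the fixed $a_{l+1}$. Summing over $l$ and $a$, the total probability is

$$
\lesssim\sum_{q\ge L}q^d2^{-q}.
$$

This is at most $1/4$ when $\eta$ is small enough in terms of $d$. ∎

## B Proof of Theorem 1

Section B.1 proves the upper bound. Section B.2 turns a lower bound on the cost $D$ into a lower bound for every learned scheme. Section B.3 combines that reduction with Lemma A.2.

### B.1 Upper bound

**Lemma B.1 (Base model).** *Let $p\le c_0n/\log n$. For every convex weight rule $w(X,x)$, there is a $p$-bit scheme with these weights whose risk is $\lesssim p^{-2s/d}\bigl(\mathbb ED(w)^2+\varepsilon^4\bigr)$.*

*Proof.* We use two classical facts. First, the logarithm of the sup-norm $\eta$-covering number of $\mathcal F$ is $\lesssim\eta^{-d/s}$ [13]. Hence $\mathcal F$ contains a $Cp^{-s/d}$-net with at most $2^p$ elements. Second, the Landau–Kolmogorov inequality states that, for periodic $r\in C^s$, $a>0$ and $1\le j\le s$,

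$$
\|\nabla^jr\|_\infty\lesssim a^{-j}\|r\|_\infty+a^{s-j}\|\nabla^sr\|_\infty.\tag{9}
$$

Choose $g$ in the net to minimize $\max_i|y_i-g(x_i)|$, and let $r=f-g$. Then $\max_i|r(x_i)|\lesssim p^{-s/d}$ and $\|\nabla^sr\|_\infty\lesssim1$.

Partition the torus into $\lfloor p^{1/d}\rfloor^d$ equal cubes. The probability that some cube is empty is at most

$$
pe^{-n/p}\le n^{-2s/d}\le p^{-2s/d}\varepsilon^4.
$$

The prediction error is always at most $4$, so this event contributes an acceptable amount. If no cube is empty, then

$$
\|r\|_\infty\lesssim p^{-s/d}+p^{-1/d}\|\nabla r\|_\infty.
$$

Insert (9) with $j=1$ and $a$ a large constant multiple of $p^{-1/d}$. Absorbing the resulting multiple of $\|r\|_\infty$ into the left side gives $\|r\|_\infty\lesssim p^{-s/d}$. Now (9) gives $\|\nabla^jr\|_\infty\lesssim p^{(j-s)/d}$ for $j=1,2$, and (1) finishes the proof. ∎

Lemmas A.1 and B.1, applied with $\min(k,d+1)$ examples, prove the upper bound in Theorem 1.

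### B.2 From the cost to the risk

Partition the torus into $N=m^d$ cubical cells $Q$ of side $1/m$, with $m\ge2$ and centers $c_Q$. For $t\in T=[-\frac14,\frac14]^d$, consider the queries $x_Q=c_Q+t/m$.

Fix $X$, $t$ and $\theta$. For $w=w(\theta,X,x_Q)$, let $\mu_Q$ be the total weight outside $Q$. Let $w^Q$ be $w$ with those outside entries set to zero. Call $Q$ *$\delta$-hard* if

$$
\mu_Q+D(w^Q)\ge\delta,
$$

where displacements are measured from $x_Q$.

**Proposition B.2 (Reduction).** *Let $\delta>0$ and $32p\le H\le N$. Suppose that for each $t\in T$, with probability at least $1/2$ over $X$, every $\theta\in\Theta$ has at least $H$ cells that are $\delta$-hard. Then the risk is $\gtrsim(H/N)\,m^{-2s}\delta^2$, even if $\theta$ is chosen with knowledge of $f$.*

*Proof.* **Step 1: A random target.** Fix a smooth function $0\le\chi\le1$ that is supported in $(-\frac12,\frac12)^d$ and equals $1$ on $T$. Let $\psi_0,\dots,\psi_{d+1}$ be the functions

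$$
\chi(z),\quad z_1\chi(z),\ \dots,\ z_d\chi(z),\quad|z|^2\chi(z)/d.
$$

Define $\varphi_{Q,a}(x)=\psi_a(m(x-c_Q))$ on $Q$, and zero elsewhere. Then $|\varphi_{Q,a}|\le1$. Let the $\xi_{Q,a}$ be independent and uniform on $[-1,1]$, and independent of $X$. For a small constant $c_1$,

$$
f_\xi=c_1m^{-s}\sum_{Q,a}\xi_{Q,a}\varphi_{Q,a}\in\mathcal F.
$$

Fix $X$, $t$ and $\theta$ with $H'\ge H$ hard cells. Define the linear functionals

$$
\ell_Q(h)=h(x_Q)-\sum_iw_i(\theta,X,x_Q)\,h(x_i).
$$

The error at $x_Q$ is $\Delta_Q=\ell_Q(f_\xi)-\ell_Q(g_\theta)$.

**Step 2: Each hard cell is sensitive to one of its own coefficients.** Let $\kappa_Q=\max_a|\ell_Q(\varphi_{Q,a})|$, and let $a(Q)$ attain the maximum. Write $z_i=m(x_i-c_Q)$ for $x_i\in Q$. The function $\psi_0$ gives

$$
\mu_Q+\sum_{x_i\in Q}w_i\bigl(1-\chi(z_i)\bigr)\le\kappa_Q.\tag{10}
$$

The coordinates of $(z-t)\chi(z)$ and the function $|z-t|^2\chi(z)$ are combinations of the $\psi_a$ with bounded coefficients. They vanish at $z=t$. Hence

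$$
\Bigl|\sum_{x_i\in Q}w_i\chi(z_i)(z_i-t)\Bigr|+\sum_{x_i\in Q}w_i\chi(z_i)|z_i-t|^2\lesssim\kappa_Q.
$$

By (10), removing the factors $\chi(z_i)$ changes the left side by $\lesssim\kappa_Q$. Also, $z_i-t=mn^{-1/d}u_i$, and $mn^{-1/d}\ge\varepsilon$ because $N\ge p$. Thus every hard cell has $\kappa_Q\gtrsim\mu_Q+D(w^Q)\ge\delta$.

**Step 3: Separate the cells.** Define a matrix indexed by the hard cells:

$$
B_{QQ'}=\ell_Q(\varphi_{Q',a(Q')})\big/\ell_Q(\varphi_{Q,a(Q)}).
$$

Its diagonal entries are $1$. By (10), $\sum_{Q'\ne Q}|B_{QQ'}|\le\mu_Q/\kappa_Q\le1$.

We extract a well-conditioned submatrix by random selection and deletion, a device familiar from restricted invertibility [14]. Keep each index independently with probability $1/8$. Let $Z$ be the sum of the absolute off-diagonal entries of the resulting submatrix, so $\mathbb EZ\le H'/64$. Delete every index whose absolute off-diagonal row sum or column sum in that submatrix exceeds $1/2$. This deletes at most $4Z$ indices.

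On average, at least $H'/8-H'/16$ indices remain. So there is a set $\mathcal C$ of at least $H/16$ hard cells for which all absolute row and column sums of $B_{\mathcal C\mathcal C}-I$ are at most $1/2$. The Schur test gives $\|B_{\mathcal C\mathcal C}-I\|_{\rm op}\le1/2$. The set $\mathcal C$ does not depend on $\xi$.

**Step 4: A small-ball bound.** Let $\nu=|\mathcal C|$. Condition on all coefficients except $\zeta=(\xi_{Q,a(Q)})_{Q\in\mathcal C}$. For $Q\in\mathcal C$, the normalized errors

$$
\Delta_Q\big/\bigl(c_1m^{-s}\ell_Q(\varphi_{Q,a(Q)})\bigr)
$$

form the vector $B_{\mathcal C\mathcal C}\zeta-v$, with $v$ fixed.

If this vector has norm at most $\sqrt\nu/10$, then $\zeta$ lies in a fixed ball of radius $\sqrt\nu/5$ in $\mathbb R^\nu$. That ball has volume at most $(2\pi e/25)^{\nu/2}\le1$, and $\zeta$ has density $2^{-\nu}$. Therefore, except with probability $2^{-\nu}\le2^{-2p}$,

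$$
\sum_Q\Delta_Q^2\gtrsim Hm^{-2s}\delta^2.\tag{11}
$$

**Step 5: Account for training.** For $X$ in the event of the hypothesis, take a union bound over $\Theta$. With probability at least $1/2$ over $\xi$, (11) holds for every $\theta$, and so for the trained one. For each $t$, the trained scheme thus satisfies (11) with probability at least $1/4$. Finally,

$$
\mathbb E\int_{\mathbb T^d}(\hat f-f_\xi)^2\ \ge\ \frac1N\int_T\mathbb E\sum_Q\Delta_Q^2\,dt\ \gtrsim\ \frac HN\,m^{-2s}\delta^2.
$$

The supremum over $\mathcal F$ is at least this average. ∎

### B.3 Lower bound

Let $m$ be the least integer with $m^d\ge64p$. Let $\delta=c\,\varepsilon^{2-2\gamma_k}\le1$ be as in Lemma A.2. If the conclusion of that lemma holds at $x_Q$, then for every $\theta$,

$$
\mu_Q+D(w^Q)\ge\mu_Q+(1-\mu_Q)\delta\ge\delta.
$$

The expected number of cells where the conclusion fails is at most $N/4$. By Markov's inequality, Proposition B.2 applies with $H=N/2$. It gives $\mathcal R_k\gtrsim p^{-2s/d}\varepsilon^{4-4\gamma_k}$, which proves Theorem 1. ∎

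## C Comparison with similarity search

### C.1 A common reduction

Fix $t$, and condition on the cell that contains each training point. Call a cell *light* if it contains $\nu\le2n/N$ points. At least $N/2$ cells are light.

Fix $\theta$. Let $J_Q$ be the $\min(k,\nu)$ highest-scoring points within $Q$ for the query $x_Q$, where $k=k_\theta$ for a softmax scheme. Under the conditioning, these configurations are independent across cells.

**Lemma C.1.** *Let $Q$ be nonempty and light, and let $j=|J_Q|$. Condition also on the $(k+1)$-st ranked point of $Q$ and its mark, if there is one. With probability at least $1/2$, the displacements in $J_Q$, taken in random order, are conditionally i.i.d. with density at most $4/j$.*

*Proof.* A uniform point of $Q$ has displacement density $N/n\le2/\nu$. This settles the case $\nu\le k$.

Otherwise, use the standard conditioning argument for nearest neighbors (see [6]). The best $k$ points are i.i.d. from the uniform law on $Q$ conditioned on outranking the $(k+1)$-st. The probability $U$ of outranking it is distributed as the $(k+1)$-st smallest of $\nu$ uniform variables. Markov's inequality, applied to the number of those variables below $(k+1)/(2\nu)$, shows that $U\ge(k+1)/(2\nu)$ with probability at least $1/2$. The conditional density is then at most $2/(\nu U)\le4/k$. ∎

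**Lemma C.2.** *Let $0<\delta,\beta\le1$, and let $m$ be the least integer with $m^d\ge128p/\beta$. Suppose that, for every $t$ and $\theta$, each nonempty light cell is $\delta$-hard on an event that depends only on its own points and has conditional probability at least $\beta$. Then the risk is $\gtrsim\beta^{1+2s/d}p^{-2s/d}\delta^2$.*

*Proof.* Empty cells have $\mu_Q=1$, so they are hard. By the Chernoff bound, a fixed $\theta$ has fewer than $\beta N/4$ hard cells with probability at most $e^{-\beta N/16}\le e^{-8p}$. Take a union bound over $\Theta$, and apply Proposition B.2 with $H=\beta N/4$. ∎

For the upper bounds, let $\rho_k$ be the $k$-th smallest of the $|u_i|$. A centered ball of radius $r$ either contains the cube or meets it in volume $\gtrsim r^d$. The Chernoff bound gives $\mathbb P(\rho_k>r)\le e^{-cr^d}$ for $r^d\ge Ck$. Hence

$$
\mathbb E\rho_k^{\,q}\lesssim k^{q/d}\qquad(1\le q\le8).\tag{12}
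$$

### C.2 Proof of Theorem 2

**Lower bound.** A density bounded by $4$ gives mass at most $1/2$ to $[-\frac1{16},\frac1{16}]^d$. So one of the $2d$ coordinate half-spaces at distance $1/16$ from the origin has mass at least $1/(4d)$. By Lemma C.1, all of $J_Q$ lies in one such half-space with probability at least $\beta=\frac12(4d)^{-k}$.

Every retrieved point in $Q$ belongs to $J_Q$. On this event, $D(w^Q)\ge(1-\mu_Q)\varepsilon/16$, so $Q$ is $(\varepsilon/16)$-hard. Lemma C.2 gives $\mathcal R_k^{\rm top}\gtrsim e^{-Ck}p^{-2s/d}\varepsilon^2$. Section B.3 gives $\mathcal R_k^{\rm top}\ge\mathcal R_k\gtrsim p^{-2s/d}\varepsilon^4$.

**Upper bound.** Use negative distance as the score, and run the rule of Section 4.1 with $d+1$ points. Keep its weights if the search succeeds and all selected points are among the $k$ nearest. Otherwise, fall back to the nearest neighbor.

Choose $\lambda\asymp k^{1/d}$ so that the ball of radius $3\sqrt d\,\lambda$ has volume $k/6$. This ball contains $k$ or more displacements with probability at most $(e/6)^k$. All $R_j$ equal $1$, so the ball contains the selected points whenever $\max_j\Lambda_j\le\lambda$.

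By Lemma A.1, the fallback has probability $\lesssim e^{-ck}+e^{-c\sqrt n}$. (If $\lambda<1$, then $k$ is bounded and this is trivial.) On the fallback event, $D(w)\le\varepsilon(\rho_1+\rho_1^2)$. Cauchy–Schwarz, (12) and $e^{-c\sqrt n}\lesssim\varepsilon^4$ now give

$$
\mathbb ED(w)^2\lesssim\varepsilon^4+e^{-ck}\varepsilon^2.
$$

Lemma B.1 completes the proof. ∎

### C.3 Proof of Theorem 3

We need an anti-concentration bound without moment assumptions.

**Lemma C.3.** *If $Y_1,\dots,Y_j$ are i.i.d. random vectors, then*

$$
\mathbb P\Bigl(\bigl|\textstyle\sum_iY_i\bigr|^2\ge\frac18\sum_i|Y_i|^2\Bigr)\ge\frac1{416}.
$$

*Proof.* Draw $2j$ copies and condition on their values. Pair them uniformly at random, and choose one from each pair by a fair coin. Unconditionally, the chosen vectors have the law in the statement. Let $G$ be their sum, and put $A=\sum_{i\le2j}|Y_i|^2$. We may assume $A>0$.

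Two given indices are both chosen with probability $b=(j-1)/(4j-2)\le1/4$. Therefore

$$
\sigma^2:=\mathbb E|G|^2=(\tfrac12-b)A+b\,\Bigl|\sum_{i\le2j}Y_i\Bigr|^2\ge A/4.
$$

Given the pairing, $G-\mathbb EG$ is a Rademacher sum with second moment at most $A/2\le2\sigma^2$. Its fourth moment is thus at most $12\sigma^4$. Since $|\mathbb EG|\le\sigma$, we get $\mathbb E|G|^4\le104\sigma^4$. The Paley–Zygmund inequality gives $|G|^2\ge\sigma^2/2\ge A/8$ with probability at least $1/416$. ∎

Put $h=\varepsilon^{-2/(d+2)}$ and

$$
\delta_0=\varepsilon^2h^2=\varepsilon h^{1-d/2}=(p/n)^{2/(d+2)}.
$$

**Lower bound.** Let $\tilde w$ be the softmax weights on $J_Q$ alone. We first compare them with the actual weights $w$, which are supported on the global top-$k$ set $I$.

The points of $I$ in $Q$ all belong to $J_Q$. So $J_Q\setminus I$ has no more points than $I$ has outside $Q$, and none of them outranks a point of $I$. Extend $w^Q$ to $J_Q$ by the softmax formula, keeping the normalizing constant of $w$. This adds mass at most $\mu_Q$. The result is a multiple of $\tilde w$ with total mass at least $1-\mu_Q$. Since $\varepsilon|u_i|\le\sqrt d$ inside $Q$,

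$$
(1-\mu_Q)D(\tilde w)\le D(w^Q)+C\mu_Q.
$$

It follows that $\mu_Q+D(w^Q)\gtrsim\min\{1,D(\tilde w)\}$.

Now work on the event of Lemma C.1. Since $d\ge3$,

$$
\mathbb E\sum_{i\in J_Q,\ |u_i|\le h}|u_i|^{-2}\le4\int_{|u|\le h}|u|^{-2}\,du\lesssim h^{d-2}.
$$

Apply Markov's inequality to this sum, and apply Lemma C.3 to $Y_i=e^{S_\theta(x_Q,x_i)}u_i$. With conditional probability at least $1/832$, both of the following hold:

$$
\sum_{i\in J_Q,\ |u_i|\le h}|u_i|^{-2}\le Ch^{d-2},\qquad\Bigl|\sum_i\tilde w_iu_i\Bigr|^2\ge\frac18\sum_i\tilde w_i^2|u_i|^2.
$$

If at least half of the weight lies beyond radius $h$, then $D(\tilde w)\ge\varepsilon^2h^2/2$. Otherwise, Cauchy–Schwarz gives

$$
\frac14\le\Bigl(\sum_{|u_i|\le h}\tilde w_i\Bigr)^2\le Ch^{d-2}\sum_i\tilde w_i^2|u_i|^2,
$$

so $D(\tilde w)\gtrsim\varepsilon h^{1-d/2}$. In both cases $Q$ is $c\delta_0$-hard. This event depends only on the points of $Q$. Lemma C.2 with $\beta=1/1664$ gives $\mathcal R^{\rm soft}\gtrsim p^{-2s/d}\delta_0^2$.

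**Upper bound.** This is the usual bias–variance calculation for a local average. Use negative distance as the score, and take $k=\lceil h^d\rceil\le n$. The torus has bounded diameter, so every weight is $\lesssim1/k$.

Replacing any $u_i$ by $-u_i$ preserves both the joint law and the weights. The cross terms therefore vanish, and

$$
\mathbb E\Bigl|\sum_iw_iu_i\Bigr|^2=\mathbb E\sum_iw_i^2|u_i|^2\lesssim\mathbb E\rho_k^2/k.
$$

Also $\sum_iw_i|u_i|^2\le\rho_k^2$. By (12),

$$
\mathbb ED(w)^2\lesssim\varepsilon^2h^{2-d}+\varepsilon^4h^4=2\delta_0^2.
$$

Since $\varepsilon^4\le\delta_0^2$, Lemma B.1 gives $\mathcal R^{\rm soft}\lesssim p^{-2s/d}\delta_0^2$. ∎
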